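# Maximal Quantum Leakage of Masked Data: A Sharp Perturbation Threshold at Rényi Order Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masking hides a secret in many randomized wire values. Its security against weak classical side channels is proved by reduction to random probing, where each wire is disclosed with probability $p$. We study this reduction when each wire independently emits a finite-dimensional quantum state $\rho_a$, which depends on the wire value $a$ and would ideally equal a fixed state $\rho$. Every such side channel has a threshold $p^*$. For $p\ge p^*$, the normalized maximal quantum leakage of every masking, of any length, is at most the square root of its value under probing. For $p<p^*$, some maskings leak exponentially little under probing, yet reveal a secret of linear length through the side channel. Under the sandwiched Rényi constraint $\widetilde D_\alpha(\rho\|\rho_a)\le\epsilon$, the supremum of $p^*$ is exactly $1-2^{-\epsilon}$ for $\alpha\ge2$, and it is $1$ for $\alpha<2$. Thus small trace distance, infidelity or relative entropy does not by itself yield the reduction. We also find $p^*$ to leading order near every full-rank state and characterize when $p^*<1$. For maskings that are perfectly private on most probed sets, a fidelity condition does suffice, with a loss polylogarithmic in the number of wires.

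## I. Introduction

Maximal leakage measures how much an observation improves an adversary's chance of guessing any function of a secret [1]. Maximal quantum leakage (MQL) does the same when the observation is a quantum state [2]. Zhao, Xiao and Farokhi [3] asked whether MQL guarantees survive imperfections of a device. They bounded the change in the exponentiated leakage in terms of trace distance, deduced bounds in terms of fidelity and relative entropy, and proposed looking for stronger results for structured encodings.

The standard way to structure an encoding against side channels is masking [4], which spreads the secret over $N$ randomized wires. If every wire has an imperfection of size $\epsilon$, a continuity bound gives an error of order $N\epsilon$. The purpose of masking is the opposite behavior: at a fixed small $\epsilon$, leakage should vanish as $N$ grows.

Classically, this is proved through the reduction of Duc, Dziembowski and Faust [5]. A weak side channel can be simulated by probing each wire with a small probability, so one analysis of random probing covers all weak side channels. The best simulation is governed by the Doeblin coefficient [6]. A related comparison with erasure channels follows from classical strong data processing inequalities [7], [8].

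Quantum work on leakage resilience includes a connection with fault tolerance [9], results for Shamir sharing [10], and superposition attacks [11]. A reduction for arbitrary maskings has to deal with non-additivity. Tikku, Berta and Renes [12] showed that a two-letter parity code shifts the point at which a pure-state channel overtakes an erasure channel; in their example the critical overlap moves from about $0.5424$ to about $0.545$. Zhu and Wang [13] gave a sufficient condition for comparing channels at all block lengths, using unbiased observables whose variance does not increase under any reference extension. Hirche [14] derived secrecy bounds from measured $\chi^2$ comparisons. Cao and Lu [15] proved that contraction of the $\chi^2$ divergence used below tensorizes at product reference states, whereas maskings are strongly correlated.

This paper proves the following for finite wire alphabets, finite-dimensional states and independent leakage from each wire.

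1. Each side channel has a sharp threshold $p^*$. At or above it, probing security implies quantum security for every masking. Below it, the implication fails completely (Theorem 1).
2. The worst-case threshold over a sandwiched Rényi ball is determined for every order $\alpha\ge1/2$ and every radius. It jumps at order two, and all three distances used in [3] lie on the insecure side (Theorem 2).
3. The threshold is determined to leading order near any full-rank state (Theorem 3). For nearby qubit states of equal purity it is determined uniformly in the purity (Corollary 1). The side channels with $p^*=1$ are characterized (Corollary 2).
4. If the masking is perfectly private on most probed sets, then infidelity of order $(p/\log N)^2$ is tolerable (Theorem 4).

The simulation argument of [5], [6] corresponds to order $\alpha=\infty$. Theorem 2 obtains the same probing rate from order two and shows that no smaller order suffices. The maskings that defeat the reduction are built for that purpose, and we claim no attack on a published scheme.

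Section II sets up the model, Section III contains the results and proofs, and Section IV concludes.

## II. Preliminaries

### A. Notation

Hilbert spaces are finite-dimensional, alphabets are finite, and $\log$ is in base 2. Negative powers of a state are taken on its support. Functions on finite sets are identified with diagonal matrices. The Pauli matrices are $\mathsf X,\mathsf Y,\mathsf Z$.

### B. Distance Measures

The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. With the usual limits and support conventions, the sandwiched Rényi divergence is

$$\widetilde D_\alpha(\rho\|\sigma)=\frac1{\alpha-1}\log\operatorname{Tr}\Big[\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big].$$

It is nondecreasing in $\alpha$. It equals $-\log F$ at $\alpha=1/2$ and the relative entropy $D$ at $\alpha=1$, and $\widetilde D_2$ satisfies data processing [16].

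For a state $\sigma$, a Hermitian operator $\Delta$ and any operator $M$, put

$$\|\Delta\|_\sigma^2=\operatorname{Tr}(\Delta\sigma^{-1/2}\Delta\sigma^{-1/2}),\qquad J_\sigma(M)=\operatorname{Tr}(M^\dagger\sigma^{1/2}M\sigma^{1/2}).$$

We set $\|\Delta\|_\sigma=\infty$ unless $\Delta$ is supported in $\operatorname{supp}\sigma$. Then $\widetilde D_2(\rho\|\sigma)=\log(1+\|\rho-\sigma\|_\sigma^2)$. When the norm is finite, Cauchy–Schwarz gives

$$|\operatorname{Tr}\Delta M|^2\le\|\Delta\|_\sigma^2\,J_\sigma(M),\tag{1}$$

with equality at $M=\sigma^{-1/2}\Delta\sigma^{-1/2}$. For Hermitian $M$ we also have

$$J_\sigma(M)\le\operatorname{Tr}\sigma M^2,\qquad\text{and}\qquad\sigma\mapsto J_\sigma(M)\text{ is concave}.\tag{2}$$

The first statement is the arithmetic–geometric mean inequality in an eigenbasis of $\sigma$. The second is the Wigner–Yanase case of Lieb's concavity theorem [17].

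### C. Maximal Quantum Leakage

Let a secret with full support on $\mathcal X$, $|\mathcal X|\ge2$, be encoded in states $\omega_x$. Grouping measurement outcomes in [2, Theorem 1] shows that the MQL $\mathcal Q$ satisfies

$$2^{\mathcal Q}=\max_{\{F_x\}}\sum_x\operatorname{Tr}\omega_xF_x,\tag{3}$$

where the maximum is over positive operator-valued measures (POVMs). For classical distributions $P_x$, this equals $\sum_y\max_xP_x(y)$. The *normalized leakage* is

$$\operatorname{Adv}=\frac{2^{\mathcal Q}-1}{|\mathcal X|-1}\in[0,1].$$

### D. Perturbation Setting

A *masking* of length $N$ is a family $\mu=\{\mu_x\}_{x\in\mathcal X}$ of distributions on $\mathcal A^N$, where $|\mathcal A|\ge2$. It may describe the shares of a secret or all wire values of a randomized circuit.

A *side channel* is a family of states $W=\{\rho_a\}_{a\in\mathcal A}$. In an ideal device all $\rho_a$ equal one state $\rho$. For $f:\mathcal A^N\to\mathbb R$, write

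$$Wf=\sum_wf(w)\rho_w,\qquad\rho_w=\rho_{w_1}\otimes\dots\otimes\rho_{w_N}.$$

The adversary receives $W\mu_x$ and may measure it jointly. The resulting leakages are $\mathcal Q(\mu,W)$ and $\operatorname{Adv}(\mu,W)$.

*Random probing* is the classical side channel $R_p$ that outputs $a$ with probability $p$ and an erasure symbol $\perp$ otherwise. We call $p$ *safe* for $W$ if every masking, of every length, satisfies

$$\operatorname{Adv}(\mu,W)\le\sqrt{\operatorname{Adv}(\mu,R_p)}.\tag{4}$$

We call $p$ *broken* if there is $c>0$ such that, for all large $N$, some masking of length $N$ satisfies

$$|\mathcal X|\ge2^{cN},\qquad\mathcal Q(\mu,R_p)\le2^{-cN},\qquad\mathcal Q(\mu,W)\ge\log|\mathcal X|-2^{-cN}.\tag{5}$$

The two properties exclude each other. The objective is to decide which one holds from the states of a single wire.

## III. Main Results

We first show that there is nothing between (4) and (5). We then bound the threshold from both sides and evaluate it under perturbations.

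### A. A Sharp Threshold

**Theorem 1.** *For every side channel $W$ there is $p^*(W)\in[0,1]$ such that every $p\in[p^*,1]$ is safe and every $p\in[0,p^*)$ is broken. Moreover, $p\ge p^*$ if and only if*

$$\|Wf\|_{W\nu}\le\|R_pf\|_{R_p\nu}\tag{6}$$

*for every $N$, every distribution $\nu$ on $\mathcal A^N$, and every real $f$ with $\sum_wf(w)=0$ and $|f|\le\nu$.*

*Proof.* Let $f_S$ and $\nu_S$ denote marginals on a set $S$ of wires. Then

$$\|R_pf\|_{R_p\nu}^2=\sum_Sp^{|S|}(1-p)^{N-|S|}\,\|f_S\|_{\nu_S}^2 .$$

The last factor is nondecreasing in $S$, so the sum is continuous and nondecreasing in $p$. At $p=1$, inequality (6) is data processing for $\widetilde D_2(\nu+f\|\nu)$. Hence the values of $p$ for which (6) always holds form an interval $[p^*,1]$.

Suppose first that $p\ge p^*$. Given a masking, put $q=|\mathcal X|$, $\nu=\frac1q\sum_x\mu_x$, $f_x=\mu_x-\nu$ and $P_x=R_p\mu_x$. By scaling, (6) applies to $f_x$. Every POVM satisfies $\sum_x(F_x-I/q)^2\le(1-1/q)I$. For an optimal POVM, (1), (2) and (6) therefore give

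$$\big(2^{\mathcal Q(\mu,W)}-1\big)^2=\Big(\sum_x\operatorname{Tr}\big[(Wf_x)(F_x-I/q)\big]\Big)^2\le\Big(1-\frac1q\Big)\sum_x\|R_pf_x\|_{R_p\nu}^2 .$$

The last sum equals

$$q\sum_y\frac{\sum_xP_x(y)^2}{\sum_xP_x(y)}-q\le q\big(2^{\mathcal Q(\mu,R_p)}-1\big).$$

This proves (4).

Now suppose that $p<p^*$, and fix $\nu,f$ violating (6). Write $\sigma=W\nu$ and $\Delta=Wf$, so that $-\sigma\le\Delta\le\sigma$. Put

$$b=\|\Delta\|_\sigma^2,\qquad b_0=\|R_pf\|_{R_p\nu}^2<b .$$

We amplify this gap in three steps. The first is a many-letter version of the parity encoding in [12].

*Step 1: making the gap measurable.* Diagonalize $\sigma$ on its support, with eigenvalues $\lambda_i$. For multi-indices $\mathbf i,\mathbf j$ of length $k$, define the Hermitian operator

$$G_{\mathbf{ij}}=\frac{2(\Delta^{\otimes k})_{\mathbf{ij}}}{\lambda_{\mathbf i}+\lambda_{\mathbf j}},\qquad\lambda_{\mathbf i}=\prod_l\lambda_{i_l}.$$

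Then $\operatorname{Tr}\sigma^{\otimes k}G=0$ and

$$\operatorname{Tr}\Delta^{\otimes k}G=\operatorname{Tr}\sigma^{\otimes k}G^2=g_k:=\sum_{\mathbf i,\mathbf j}\frac{2|(\Delta^{\otimes k})_{\mathbf{ij}}|^2}{\lambda_{\mathbf i}+\lambda_{\mathbf j}} .$$

Draw $(i,j)$ with probability $|\Delta_{ij}|^2/(b\sqrt{\lambda_i\lambda_j})$ and put $\xi=\frac12\ln(\lambda_i/\lambda_j)$. This random variable is symmetric. For independent copies $\xi_1,\dots,\xi_k$, the bound $\cosh u\le e^{|u|}$ and Jensen's inequality give

$$g_k=b^k\,\mathbb E\frac1{\cosh(\xi_1+\dots+\xi_k)}\ge b^k\exp\big(-\sqrt{k\,\mathbb E\xi^2}\big).$$

Thus $b_0^k/g_k\to0$. Fix $k$ with $\exp(200\,b_0^k/g_k)-1\le10^{-4}$.

*Step 2: encoding one bit.* Choose an integer $n\ge200/g_k$ and let $t=\sqrt{200/(ng_k)}\le1$. Encode a sign by the distribution

$$\pi_\pm=(\nu^{\otimes k}\pm tf^{\otimes k})^{\otimes n}.$$

The quantum adversary measures $G$ on each of the $n$ factors. Each outcome has mean $\pm tg_k$ and second moment at most $2g_k$. By Chebyshev's inequality, the sign of their sum is wrong with probability at most $2/(nt^2g_k)=0.01$.

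Under probing, each $R_p\pi_\pm$ has $\chi^2$ divergence $(1+t^2b_0^k)^n-1\le10^{-4}$ from $(R_p\nu)^{\otimes kn}$. The two are therefore within $0.01$ in total variation. Hence $R_p\pi_\pm=0.99P+0.01P'_\pm$ for some distributions $P,P'_\pm$. So the probing view of this block can be simulated by disclosing the sign with probability $0.01$.

*Step 3: coset coding* [18]. For large $L$, choose uniformly random nested subspaces $C_2\subset C_1\subset\mathbb F_2^L$ with

$$\dim C_1=\lfloor L/2\rfloor,\qquad\dim(C_1/C_2)=\lfloor L/1000\rfloor .$$

At most $2^{0.29L}$ words have weight at most $L/20$. By a union bound, we can fix a choice in which $C_1$ and $C_2^\perp$ both have minimum distance greater than $L/20$. Let $\mathcal X=C_1/C_2$. To mask $x$, draw a uniform word from the coset $x$ and encode its bits independently by Step 2.

The quantum adversary recovers $x$ unless more than $L/40$ bits are wrong. Any $L/20$ or fewer bits of the word are independent of $x$. Hoeffding's inequality now gives

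$$2^{\mathcal Q(\mu,W)}\ge|\mathcal X|\big(1-e^{-0.00045L}\big),\qquad2^{\mathcal Q(\mu,R_p)}\le1+|\mathcal X|\,e^{-0.0032L}.$$

The length is a fixed multiple of $L$. Padding with constant wires gives (5) for all large $N$. ∎

Theorem 1 also shows that the wiretap channel with main channel $W$ and eavesdropper $R_p$ has positive secrecy capacity exactly when $p<p^*$. Step 3 gives the codes. For the converse, apply (4) to two messages of a reliable and secret code.

For later use, take $N=1$, let $\nu$ be uniform on two letters $a,b$, and let $f(a)=-f(b)=1/2$. Then $\|R_pf\|^2_{R_p\nu}=p$, so

$$p^*(W)\ge\tfrac14\|\rho_a-\rho_b\|^2_{(\rho_a+\rho_b)/2}.\tag{7}$$

### B. Single-Wire Bounds

The upper bounds replace each quantum observable by an unbiased classical estimator. This idea is taken from the observable maps of Zhu and Wang [13]. Here the second moment is compared with $J_{\rho_a}$, and no reference system is involved.

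Let $V$ be a classical channel on $\mathcal A$, and let $\mathbb E_a$ denote expectation over its output on input $a$. We say that $V$ *emulates* $W$ if there is a linear map $\Lambda$, from Hermitian operators to real functions of the output, such that

$$\mathbb E_a[\Lambda M]=\operatorname{Tr}\rho_aM,\qquad\mathbb E_a[(\Lambda M)^2]\le J_{\rho_a}(M)\qquad\text{for all }a,M.\tag{8}$$

**Lemma 1.**

*(i) If a Hermitian operator $\tau$ of trace one satisfies $\|\tau-\rho_a\|_{\rho_a}^2\le\gamma<\infty$ for all $a$, then $p^*(W)\le\gamma/(1+\gamma)$.*

*(ii) If $V$ emulates $W$ and $c=\min_{a,b}\sum_y\sqrt{V(y|a)V(y|b)}$, then $p^*(W)\le1-c^2$.*

*Proof.* We begin with three observations.

First, suppose that for every $N$ and every Hermitian $M$ on $N$ wires, some function $h$ of the probing output satisfies

$$\mathbb E_wh=\operatorname{Tr}\rho_wM,\qquad\mathbb E_wh^2\le J_{\rho_w}(M)\qquad\text{for all }w\in\mathcal A^N.\tag{9}$$

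Then $p\ge p^*$. Indeed, let $\sigma=W\nu$ and $M=\sigma^{-1/2}(Wf)\sigma^{-1/2}$. Concavity in (2) gives $\sum_w\nu(w)\mathbb E_wh^2\le J_\sigma(M)=\|Wf\|_\sigma^2$. Therefore

$$\|Wf\|_\sigma^2=\sum_y(R_pf)(y)\,h(y)\le\|R_pf\|_{R_p\nu}\,\|Wf\|_\sigma,$$

which is (6).

Second, (8) tensorizes. The Hermitian operators on $N$ wires form the real tensor power of those on one wire. For fixed $w$, both $J_{\rho_w}$ and $M\mapsto\mathbb E_w[(\Lambda^{\otimes N}M)^2]$ are tensor products of positive semidefinite quadratic forms. Such products preserve the order of their factors. Thus $h=\Lambda^{\otimes N}M$ satisfies (9) with the outputs of $V$ in place of the probing output.

Third, let $0<p<1$ and $\gamma=p/(1-p)$. Given real numbers $m_a$ and $t$, define $h(\perp)=t$ and $h(a)=t+(m_a-t)/p$. Under $R_p$,

$$\mathbb E_ah=m_a,\qquad\mathbb E_ah^2=m_a^2+(m_a-t)^2/\gamma.\tag{10}$$

To prove (i), it suffices to treat $\gamma>0$. Use (10) with $m_a=\operatorname{Tr}\rho_aM$ and $t=\operatorname{Tr}\tau M$, both of which are linear in $M$. By (1),

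$$(m_a-t)^2=\big(\operatorname{Tr}[(\tau-\rho_a)(M-m_aI)]\big)^2\le\gamma\big(J_{\rho_a}(M)-m_a^2\big).$$

So $R_p$ emulates $W$, and the first two observations apply.

To prove (ii), assume $c>0$ and take any $p\in(1-c^2,1)$. Let $g$ be a function of the output of $V$, with mean $m_a$ and standard deviation $s_a$ on input $a$. Put $u_a=\sqrt{V(\cdot|a)}$ and $c_{ab}=\langle u_a,u_b\rangle$. The vector $(g-m_a)u_a$ has norm $s_a$ and is orthogonal to $u_a$. Hence

$$c_{ab}|m_a-m_b|=\big|\langle u_a,(g-m_b)u_b\rangle-\langle(g-m_a)u_a,u_b\rangle\big|\le\sqrt{1-c_{ab}^2}\,(s_a+s_b).$$

It follows that the intervals $[m_a-\sqrt\gamma s_a,\ m_a+\sqrt\gamma s_a]$ intersect pairwise, so they have a common point $t$. By (10), $g$ can be replaced by a function of the probing output with the same mean and no larger second moment on every input.

Apply this replacement to $\Lambda^{\otimes N}M$ one coordinate at a time, separately for each value of the other coordinates. The outputs are independent given $w$, so the final function satisfies (9). Letting $p\downarrow1-c^2$ finishes the proof. ∎

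If the $\rho_a$ commute, part (ii) applies with $\Lambda M$ the diagonal of $M$ in a common eigenbasis. It gives

$$p^*(W)\le1-\min_{a,b}F(\rho_a,\rho_b)\qquad\text{for commuting states},\tag{11}$$

which also follows from [7], [8].

The lower bound uses the geometric mean $\ell\#r$ of two positive semidefinite Hermitian forms [19]. For commuting matrices it is the square root of their product. It is positively homogeneous and continuous along decreasing sequences. For every linear map $\Phi$ into the underlying space, it satisfies

$$(\ell\#r)\circ\Phi\le(\ell\circ\Phi)\#(r\circ\Phi).\tag{12}$$

Left and right multiplication by $\sigma$ commute, so $J_\sigma$ is the geometric mean of $M\mapsto\operatorname{Tr}\sigma M^\dagger M$ and $M\mapsto\operatorname{Tr}\sigma MM^\dagger$.

**Lemma 2.** *Let $\rho_+,\rho_-$ be the states of two letters of $W$, with average $\bar\rho$. Let $\mathcal V$ be a complex space of operators satisfying $\operatorname{Tr}\bar\rho A=0$. On $\mathcal V$ define $m(A)=\operatorname{Tr}\rho_+A$ and*

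$$\ell(A)=\operatorname{Tr}\bar\rho A^\dagger A-|m(A)|^2,\qquad r(A)=\operatorname{Tr}\bar\rho AA^\dagger-|m(A)|^2 .$$

*Then every $A\in\mathcal V$ satisfies*

$$(1-p^*)\,|m(A)|^2\le p^*\,(\ell\#r)(A).$$

*Proof.* The forms $\ell$ and $r$ are averages of variances, so they are positive semidefinite. We may assume $p:=p^*<1$.

For odd $n$, let $(w_0,w_1,\dots,w_n)$ be uniform among sign strings with sum zero. Let $\nu$ be the law of $(w_1,\dots,w_n)$, and let $f=-w_0\nu$, where $-w_0=w_1+\dots+w_n\in\{\pm1\}$. By symmetry, $\mathbb Ew_i=0$ and $\mathbb Ew_iw_j=-1/n$ for $i\ne j$.

Suppose that a given set of $j$ wires is probed and their sum is $u$. By exchangeability, the conditional mean of $-w_0$ is $u/(n+1-j)$. Also $\mathbb Eu^2=j(n+1-j)/n$. Using $\binom nj\frac j{n+1-j}=\binom n{j-1}$, we obtain

$$\|R_pf\|_{R_p\nu}^2=\frac1n\sum_{j=1}^n\binom n{j-1}p^j(1-p)^{n-j}\le\frac p{n(1-p)} .$$

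On the quantum side, let $\sigma=W\nu$, and let $A_n$ be the sum of the $n$ copies of $A$ acting on the individual wires. The moments of $w$ give

$$\operatorname{Tr}[(Wf)A_n]=m(A),$$

$$\operatorname{Tr}\sigma A_n^\dagger A_n=n\ell(A)+|m(A)|^2,\qquad\operatorname{Tr}\sigma A_nA_n^\dagger=nr(A)+|m(A)|^2 .$$

Apply (1) and (6), and then (12) with $\Phi(A)=A_n$:

$$|m(A)|^2\le\frac p{n(1-p)}J_\sigma(A_n)\le\frac p{1-p}\Big[\Big(\ell+\frac{|m|^2}n\Big)\#\Big(r+\frac{|m|^2}n\Big)\Big](A).$$

Letting $n\to\infty$ proves the claim. ∎

The two lemmas nearly coincide for nearby qubit states of equal purity, however pure they are.

**Corollary 1.** *Let $W$ consist of $\rho_\pm=\frac12(I\pm\delta\mathsf X+z\mathsf Z)$, where $\delta>0$ and $s=\sqrt{1-\delta^2-z^2}>0$. Then*

$$\frac{\delta^2}{s\sqrt{1-\delta^2}}\ \le\ \frac{p^*}{1-p^*}\ \le\ \frac{\delta^2}{s\,\big(1-\delta^2/(1+s)\big)} .$$

*In particular, $p^*=(1+O(\delta^2))\,\delta^2/(\delta^2+s)$ as $\delta\to0$, uniformly in $s$.*

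*Proof.* Apply Lemma 2 to the span of $\mathsf X$ and $\mathsf Y$, where $m(\mathsf X)=\delta$ and $m(\mathsf Y)=0$. Put $\zeta=z/\sqrt{1-\delta^2}$. In the basis $(\mathsf X/\sqrt{1-\delta^2},\mathsf Y)$, the forms $\ell$ and $r$ have matrices

$$\begin{pmatrix}1&\pm i\zeta\\\mp i\zeta&1\end{pmatrix}.$$

These commute and have geometric mean $\sqrt{1-\zeta^2}\,I$. Thus $(\ell\#r)(\mathsf X)=s\sqrt{1-\delta^2}$, which gives the lower bound.

For the upper bound, take $\tau=\frac12(I+t\mathsf Z)$ with $t\in\mathbb R$, and put $u=(-\delta,t-z)$. Computing in the eigenbasis of $\rho_+$ gives $\|\tau-\rho_+\|_{\rho_+}^2=u^{\mathsf T}H^{-1}u$. Here $H$ has eigenvalue $s^2$ along $(\delta,z)$ and eigenvalue $s$ in the perpendicular direction. The value for $\rho_-$ is the same by symmetry. Its minimum over $t$ is $\delta^2/H_{11}$, and $H_{11}=s(1-\delta^2/(1+s))$. Lemma 1(i) completes the proof. ∎

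**Corollary 2.** *We have $p^*(W)<1$ if and only if $\operatorname{supp}\rho_a\cap\operatorname{supp}\rho_b\ne\{0\}$ for all $a,b$.*

*Proof.* Suppose the supports of two states $\rho_\pm$ intersect trivially. Then some operator $A$ acts as $\pm1$ on $\operatorname{supp}\rho_\pm$. It has $m(A)=1$ and $\ell(A)=0$. Lemma 2 with $\mathcal V=\mathbb CA$ gives $p^*=1$.

Conversely, for each pair of distinct letters choose a pure state $\tau_{\{a,b\}}$ in both supports. For sufficiently small $c>0$, there are states $\tau_a$ with

$$\rho_a=c\sum_{b\ne a}\tau_{\{a,b\}}+\big(1-c(|\mathcal A|-1)\big)\tau_a .$$

Write this as $\rho_a=\sum_yV(y|a)\tau_y$. By (1) and (2), the map $(\Lambda M)(y)=\operatorname{Tr}\tau_yM$ satisfies (8). Lemma 1(ii) gives $p^*\le1-c^2$. ∎

### C. Rényi-Based Leakage

We can now solve the worst-case perturbation problem. Let $\Pi_\alpha(\epsilon)$ be the supremum of $p^*(W)$ over all alphabets, dimensions, ideal states $\rho$ and side channels satisfying $\widetilde D_\alpha(\rho\|\rho_a)\le\epsilon$ for every $a$.

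**Theorem 2.** *For every $\epsilon>0$,*

$$\Pi_\alpha(\epsilon)=\begin{cases}1,&\tfrac12\le\alpha<2,\\[2pt]1-2^{-\epsilon},&2\le\alpha\le\infty.\end{cases}$$

*In particular, if $\widetilde D_2(\rho\|\rho_a)\le\epsilon$ for all $a$, then every masking satisfies*

$$2^{\mathcal Q(\mu,W)}-1\le\sqrt{(|\mathcal X|-1)\big(2^{\mathcal Q(\mu,R_p)}-1\big)},\qquad p=1-2^{-\epsilon}.$$

*For $\alpha<2$, the supremum is approached by binary wires emitting full-rank qubit states whose trace distance, infidelity and relative entropy to $\rho$ also tend to zero.*

*Proof.* Let $\alpha\ge2$. Monotonicity in $\alpha$ gives $\|\rho-\rho_a\|_{\rho_a}^2\le2^\epsilon-1$. Lemma 1(i) with $\tau=\rho$ then gives $p^*\le1-2^{-\epsilon}$, and the leakage bound is (4).

For equality, take $W=R_p$ with $p=1-2^{-\epsilon}$, and let $\rho$ be the point mass at $\perp$. Every Rényi divergence $\widetilde D_\alpha(\rho\|\rho_a)$ equals $\epsilon$, and (7) gives $p^*\ge p$.

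For $\alpha<2$, monotonicity lets us assume $\alpha>1$. Put $\beta=1-1/\alpha<1/2$. Let $\rho=|0\rangle\langle0|$ and

$$\rho_\pm=(1-2\eta)|\psi_\pm\rangle\langle\psi_\pm|+\eta I,\qquad|\psi_\pm\rangle=\cos\theta\,|0\rangle\pm\sin\theta\,|1\rangle .$$

Since $\rho$ is pure,

$$\widetilde D_\alpha(\rho\|\rho_\pm)=\frac1\beta\log\big((1-\eta)^{-\beta}\cos^2\theta+\eta^{-\beta}\sin^2\theta\big).$$

Fix $\kappa\in(\beta,1/2)$, set $\theta^2=\eta^\kappa$, and let $\eta\to0$. The displayed divergence tends to zero. So do $D(\rho\|\rho_\pm)$, $1-F(\rho,\rho_\pm)$ and $\|\rho-\rho_\pm\|_1$.

In the notation of Corollary 1, $\delta=(1-2\eta)\sin2\theta$ and $s=2\sqrt{\eta(1-\eta)}$. Hence $\delta^2/s\sim2\eta^{\kappa-1/2}\to\infty$, and $p^*\to1$. ∎

Thus a masking can withstand the disclosure of a random 99% of its wires and still lose its secret to a perturbation of arbitrarily small relative entropy. By (11), this cannot happen for commuting states.

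### D. Small Perturbations of a Full-Rank State

Near a fixed full-rank ideal state, the threshold is a single-letter quantity to leading order.

**Theorem 3.** *Fix a full-rank state $\rho$ in dimension $d\ge2$. As $\epsilon=\max_a\|\rho_a-\rho\|_1\to0$,*

$$p^*(W)=\frac{1+o(1)}4\,\max_{a,b}\operatorname{Tr}\Big[\big((\rho_a-\rho_b)\rho^{-1/2}\big)^2\Big].$$

*The error term is uniform over wire alphabets and side channels.*

*Proof.* The trace equals $\|\rho_a-\rho_b\|_\rho^2$. The lower bound follows from (7), because the positive definite form $\|\cdot\|_\sigma^2$ is continuous at $\sigma=\rho$.

For the upper bound, let $k=d^2-1$. Choose a basis $E_1,\dots,E_k$ of the traceless Hermitian operators that is orthonormal for $\|\cdot\|_\rho$, and write $\rho_a=\rho+\sum_ju_{aj}E_j$. Put

$$v_\sigma(M)=J_\sigma(M)-(\operatorname{Tr}\sigma M)^2 .$$

Together with $\rho$, the $E_j$ form an orthonormal basis of all Hermitian operators. By (1), $J_\rho$ is the squared dual norm, so $v_\rho(M)=\sum_j(\operatorname{Tr}E_jM)^2$.

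Fix $\kappa>1$. For full-rank $\sigma$, the form $v_\sigma$ is positive definite modulo the identity and continuous in $\sigma$. Hence $v_\rho\le\kappa^2v_{\rho_a}$ for all $a$ once $\epsilon$ is small. On outputs $(j,\pm)$ define

$$V(j,\pm|a)=\frac{1\pm\kappa\sqrt k\,u_{aj}}{2k},\qquad(\Lambda M)(j,\pm)=\operatorname{Tr}\rho M\pm\frac{\sqrt k}\kappa\operatorname{Tr}E_jM .$$

For small $\epsilon$, $V$ is a channel. On input $a$, the function $\Lambda M$ has mean $\operatorname{Tr}\rho_aM$. Its variance is at most

$$\mathbb E_a\big[(\Lambda M-\operatorname{Tr}\rho M)^2\big]=\kappa^{-2}v_\rho(M)\le v_{\rho_a}(M).$$

So $V$ emulates $W$. All its transition probabilities equal $(1+o(1))/(2k)$. Lemma 1(ii) and $1-c^2\le2(1-c)$ now give

$$p^*\le\max_{a,b}\sum_y\Big(\sqrt{V(y|a)}-\sqrt{V(y|b)}\Big)^2=(1+o(1))\frac{\kappa^2}4\max_{a,b}\|\rho_a-\rho_b\|_\rho^2 .$$

No estimate depends on the alphabet, and $\kappa>1$ was arbitrary. ∎

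In an eigenbasis of $\rho$, this formula divides each squared matrix entry of the perturbation by the geometric mean of two eigenvalues. The second-order expansions of infidelity and relative entropy use the arithmetic and logarithmic means. They therefore underestimate the effect of coherence between a large and a small eigenvalue.

### E. Fidelity-Based Leakage

The maskings built in Theorem 1 are only statistically private. Many proofs of probing security establish more, namely that the probed values are exactly independent of the secret unless the probed *set* is bad [20]. This stronger property does survive small infidelity.

Call a set $S$ of wires *revealing* if the marginal of $\mu_x$ on $S$ depends on $x$. Let $\beta(p)$ be the probability that a $p$-random set is revealing. A family $\mathcal T$ *covers* a family $\mathcal B$ if every member of $\mathcal B$ contains a member of $\mathcal T$.

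We use the theorem of Park and Pham [21] in the following form. There is an absolute constant $K$ with this property. Let $\mathcal B$ be a nontrivial increasing family of subsets of a finite set, whose minimal members have size at most $l$, where $l\ge2$. If a $p$-random set lies in $\mathcal B$ with probability at most $1/2$, then $\mathcal B$ has a cover with $\sum_{T\in\mathcal T}(p/(K\log l))^{|T|}\le1/2$.

**Theorem 4.** *Suppose $F(\rho,\rho_a)\ge1-\epsilon$ for all $a$, where $0<\epsilon<1$. If $\mathcal T$ covers the revealing sets of a masking, then*

$$\operatorname{Adv}(\mu,W)\le2\sqrt\zeta,\qquad\zeta=\sum_{T\in\mathcal T}(2\sqrt\epsilon)^{|T|}.$$

*Consequently, for every masking of length $N\ge2$ and every $p\in(0,1)$,*

$$\epsilon\le\Big(\frac p{2K\log N}\Big)^2\quad\Longrightarrow\quad\operatorname{Adv}(\mu,W)\le\sqrt{8\beta(p)} .$$

*Proof.* Let $|\phi\rangle$ purify $\rho$. By Uhlmann's theorem, and after adjoining a qubit to lower the overlaps, each $\rho_a$ has a purification

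$$|\psi_a\rangle=\sqrt{1-\epsilon}\,|\phi\rangle+\sqrt\epsilon\,|e_a\rangle,\qquad\langle\phi|e_a\rangle=0 .$$

Expand their tensor product as $|\psi_w\rangle=\sum_S|\psi_{w,S}\rangle$, where $S$ is the set of factors orthogonal to $|\phi\rangle$. These terms are mutually orthogonal. The term indexed by $S$ depends only on $w_S$ and has squared norm $\epsilon^{|S|}(1-\epsilon)^{N-|S|}$.

Keep only the sets $S$ with $|S\cap T|<|T|/2$ for every $T\in\mathcal T$, and call the resulting vector $|\chi_w\rangle$. A union bound gives $\|\psi_w-\chi_w\|^2\le\zeta$.

The union of two retained sets contains no member of $\mathcal T$, so it is not revealing. As in the analysis of superposition attacks [11], it follows that $\sum_w\mu_x(w)|\chi_w\rangle\langle\chi_w|$ is independent of $x$. Tracing out the purifying systems, every $W\mu_x$ is within $2\sqrt\zeta$ in trace norm of one fixed operator. Therefore $\frac12\|W\mu_x-W\mu_{x_0}\|_1\le2\sqrt\zeta$ for all $x,x_0$. By (3),

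$$2^{\mathcal Q(\mu,W)}-1=\max_{\{F_x\}}\sum_{x\ne x_0}\operatorname{Tr}\big[(W\mu_x-W\mu_{x_0})F_x\big]\le(|\mathcal X|-1)\,2\sqrt\zeta .$$

The second claim is trivial if $\beta(p)=0$ or $\beta(p)>1/2$. Otherwise take $n=\lfloor1/(2\beta(p))\rfloor$ disjoint copies of the wire set. Let $\mathcal B$ consist of the sets that are revealing in at least one copy. This family has probability at most $1/2$, and its minimal members have size at most $N$.

The Park–Pham theorem gives a cover of $\mathcal B$ with $\sum_T(2\sqrt\epsilon)^{|T|}\le1/2$. The members lying inside a given copy cover the revealing sets of that copy. For some copy, their total weight is at most $1/(2n)\le2\beta(p)$. The first claim finishes the proof. ∎

### F. Numerical Illustration

The table evaluates the closed forms above for the qubit states of Corollary 1, with $\delta=0.01$, $z>0$ and $\rho=|0\rangle\langle0|$. The two bounds of the corollary agree to the digits shown for $p^*$.

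| $s$ | $1-F(\rho,\rho_\pm)$ | $D(\rho\Vert\rho_\pm)$ | $p^*$ | Bound of Theorem 2 |
|---|---|---|---|---|
| $10^{-2}$ | $5.0\times10^{-5}$ | $4.2\times10^{-4}$ | $0.0099$ | $0.0099$ |
| $10^{-4}$ | $2.5\times10^{-5}$ | $7.1\times10^{-4}$ | $0.500$ | $0.556$ |
| $10^{-6}$ | $2.5\times10^{-5}$ | $1.0\times10^{-3}$ | $0.990$ | $0.9996$ |

A single wire has the same MQL, $\log1.01$, in all three rows, and infidelity and relative entropy stay small. The probing rate needed for a general security guarantee nevertheless rises from 1% to 99%.

## IV. Conclusion

For independent finite-dimensional side channels, the reduction to random probing has a sharp threshold. Order two is the smallest sandwiched Rényi order that controls this threshold uniformly, and the corresponding metric gives its leading term near any full-rank state. A bound on trace distance, fidelity or relative entropy certifies masked data only together with further information, such as a fixed full-rank ideal state or perfect privacy on most probed sets.

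Two questions remain open. We have no exact single-letter formula for $p^*$ for a general side channel, and we do not know whether the logarithm in Theorem 4 can be removed.
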